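# Competing Volume-Parameterized Markets and Square-Root Liquidity

Claude

*Autonomous unpublished manuscript*

A perspective market becomes deeper and narrows its spread as its volume $v$ grows. Its depth may grow as $v^c$ for any $0<c<1$, and the standard desiderata do not distinguish among these exponents. We ask which exponent survives competition. Several such markets list the same securities and open with large, comparable volumes. Myopic, price-sensitive, i.i.d. traders split their orders optimally among them. We prove that, with high probability, a market whose exponent is strictly closest to $1/2$ obtains a share of volume tending to one. As a consequence, adding a competitor can lower total liquidity by a polynomial factor.

The same exponent marks a phase transition for markets with a common exponent and potential. Below $1/2$ they coexist, with shares that forget the initial conditions. Above $1/2$, a market with the strictly tightest opening spread becomes a monopoly, and its rivals trade only a finite amount over all time. At $1/2$, for one security, orders bounded away from zero, and markets opening at the clearing price, we find the exact threshold for local stability of coexistence at equal spreads.

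Additional Key Words and Phrases: Prediction markets; market making; order routing; reinforcement

## 1. INTRODUCTION

An *automated market maker* for a prediction market quotes a price for any bundle of securities while limiting what its sponsor can lose. The classical designs [Hanson 2003; Abernethy et al. 2013] offer the same liquidity however busy the market becomes. Othman and Sandholm [2012] and Li and Vaughan [2013] let liquidity grow with trade, and Abernethy, Frongillo, Li, and Vaughan [2014] unified these designs as *volume-parameterized markets*. Such a market tracks its liabilities $q$ and volume $v$, and charges
$$N(r;q,v)=C(q+r,v+\|r\|)-C(q,v)$$
for a bundle $r$. Their main construction, the *perspective market*, includes the family
$$C(q,v)=\alpha(v)\,U\big(q/\alpha(v)\big),\qquad \alpha(v)=\kappa v^c,\quad 0<c<1. \tag{1}$$
Depth grows like $v^c$ and is paid for by a spread of order $v^{c-1}$. Every exponent gives bounded loss, no arbitrage, increasing liquidity, and shrinking spread.

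These guarantees concern a market in isolation. When traders can choose among several markets, as in Algorithm 1, volume improves a market's terms and better terms attract volume. Two questions arise:

- Which exponent attracts the order flow?
- Can two markets of the same design share the flow, or is a head start permanent?

> **ALGORITHM 1: Competing markets**
>
> Each market $i=1,\dots,n$ opens in a state $(q_i,v_i)$.
> For each trader $t=1,2,\dots$, with utility $u_t$:
>
> 1. The trader chooses $r_{1,t},\dots,r_{n,t}$ to maximize $u_t(\sum_i r_{i,t})-\sum_i N_i(r_{i,t};q_i,v_i)$.
> 2. Market $i$ sets $q_i\leftarrow q_i+r_{i,t}$ and $v_i\leftarrow v_i+\|r_{i,t}\|$.

The closest prior work on parallel market makers does not study this feedback. Bhaskara et al. [2023] show how cost-function markets aggregate. Cotton [2026] gives the optimal split of an order among makers with fixed proportional fees, and notes that this does not determine which fee survives. Fritsch and Wattenhofer [2021] and Baggiani et al. [2026] study pools that choose fees strategically, and Nueve et al. [2026] let a single designer select liquidity by online learning.

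That liquidity attracts liquidity is an old idea [Pagano 1989], as is lock-in under increasing returns [Arthur 1989]. In the standard urn model, where flow is proportional to $v^c$, monopoly requires $c>1$ [Drinea et al. 2002]. That model would predict coexistence for every common exponent in (1). We show that the spread moves the threshold to $1/2$.

| Exponents | Long-run shares | Further assumptions | Theorem |
|---|---|---|---|
| One is strictly closest to $1/2$ | That market's share tends to 1 | None | 3.1 |
| All equal, $c<1/2$ | Proportional to $\kappa_i^{1/(1-c)}$ | Common $U$ | 4.1 |
| All equal, $c>1/2$ | Monopoly; rivals have finite lifetime volume | Common $U$; one opening spread is strictly tightest | 4.2 |
| All equal, $c=1/2$ | Shares proportional to $\kappa_i^2$ are locally stable below a threshold on $\sum_i\kappa_i^2$, and unstable above it | Common $U$; one security; orders bounded below; opening at the clearing price | 4.4 |

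Table I: Outcomes of competition. All statements hold with high probability under the trader model of Section 2.1, for large and comparable opening volumes.

Section 2 sets up the model and four tools. Section 3 treats different exponents, and Section 4 treats a common exponent.

*Tools from convex analysis.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of the volume norm, and $R^*$ for the convex conjugate of $R$. If $U$ is convex, so is its perspective $(q,a)\mapsto aU(q/a)$. If $u$ is concave with $L$-Lipschitz gradient, then [Nesterov 2004, Theorem 2.1.5]
$$u(r)\le u(d)+\nabla u(d)\cdot(r-d)-|\nabla u(r)-\nabla u(d)|^2/(2L). \tag{2}$$

## 2. A MODEL OF COMPETITION

### 2.1. The model

There are $k$ securities. The convex hull $\Pi\subset\mathbb R^k$ of their payoff vectors is compact with nonempty interior. All markets measure volume with the same, arbitrary, norm.

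*Definition 2.1 (Power market).* A *power market* has cost function (1) with $U=R^*$. Here $R$ is a closed convex function with domain $\Pi$, bounded and nonpositive there, and $U$ is $C^2$ with bounded, positive definite Hessian.

The profit term $M\alpha(v)$ of Abernethy et al. [2014] has been absorbed by subtracting $M$ from $R$. The map $\nabla U$ is a diffeomorphism onto $\operatorname{int}\Pi$ with inverse $\nabla R$. The function
$$G(x)=U(x)-x\cdot\nabla U(x)=-R(\nabla U(x))$$
is $C^1$ and bounded. It is positive because $R$ is strictly convex on $\operatorname{int}\Pi$.

Market $i$ has parameters $(U_i,\kappa_i,c_i)$, and we set $\gamma_i=\min\{c_i,1-c_i\}$. After trader $t$, write
$$a_{i,t}=\alpha_i(v_{i,t}),\qquad \sigma_{i,t}=\alpha_i'(v_{i,t}),\qquad x_{i,t}=q_{i,t}/a_{i,t}.$$
The partial derivatives of $C_i$ are the *center price* $p_{i,t}=\nabla U_i(x_{i,t})$ and the *half-spread* $w_{i,t}=\sigma_{i,t}G_i(x_{i,t})$. Total liquidity is $A_t=\sum_i a_{i,t}$, total volume is $v_t=\sum_i v_{i,t}$, and the *share* of market $i$ is $z_{i,t}=v_{i,t}/v_t$. We drop time indices when they are clear.

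Market $i$ opens with $v_{i,0}=\lambda_iV$. The numbers $\lambda_i>0$ and the opening center prices are arbitrary and fixed, and $V$ is sufficiently large.

As in Frongillo et al. [2012], traders are i.i.d. Their utilities $u_t:\mathbb R^k\to\mathbb R$ are concave, vanish at $0$, and satisfy the following with nonrandom constants.

1. **Smoothness.** $\nabla u_t$ is $L$-Lipschitz.
2. **Regular demand.** For $\pi\in\operatorname{int}\Pi$, the function $u_t(r)-\pi\cdot r$ has a unique maximizer $d_t(\pi)$. The map $d_t(\cdot)$ is bounded and Lipschitz on compact subsets of $\operatorname{int}\Pi$.
3. **Disagreement.** There is a *clearing price* $\mu\in\operatorname{int}\Pi$ such that $d_t:=d_t(\mu)$ has mean zero and is not almost surely zero.

An example is $u_t(r)=b_t\cdot r-|r|^2/2$, with nonconstant beliefs $b_t\in\Pi$ whose mean is interior.

The trader's problem need not be concave. It has a solution because $u_t(r)-\mu\cdot r$ is bounded above and $C_i(q,v)\ge\max_{p\in\Pi}p\cdot q$. Ties may be broken by any measurable rule that does not look ahead. Write
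$$r_t=\textstyle\sum_i r_{i,t},\qquad \pi_t=\nabla u_t(r_t),\qquad h_t=|\pi_t-\mu|.$$

*Conventions.* Let $\bar t=V+t$ and $\Delta y_t=y_t-y_{t-1}$. The positive constants $K,\delta$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $V$ or $t$. The term $o(1)$ tends to zero as $V\to\infty$, uniformly in $t$.

If $m_t$ is a bounded martingale difference sequence, Azuma's inequality and a union bound show that, with probability $1-O(1/V)$,
$$\Big|\sum_{s<\tau\le t}m_\tau\Big|\lesssim\sqrt{(t-s)\log\bar t}\qquad\text{for all }0\le s<t. \tag{3}$$
We apply (3) to finitely many sequences, and write $\mathcal G$ for the event that it holds for all of them.

### 2.2. Basic estimates

The proofs for this subsection are in Appendix A. First, each trader leaves her marginal value inside every market's bid-ask region. For one security and constant fees, this is the routing condition of Cotton [2026].

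**LEMMA 2.2.** *For all $i$ and $t\ge1$, we have $\|\pi_t-p_{i,t}\|_*\le w_{i,t}$ and $(\pi_t-p_{i,t})\cdot r_{i,t}=w_{i,t}\|r_{i,t}\|$.*

Second, the terms of any one market cap the revenue of all markets together. Define the markets' capital and the trader's forgone gain, both valued at $\mu$, by
$$W_t=\sum_i\big(C_i(q_{i,t},v_{i,t})-\mu\cdot q_{i,t}\big),\qquad \ell_t=u_t(d_t)-u_t(r_t)-\mu\cdot(d_t-r_t).$$

**LEMMA 2.3.** *We have $W_t\gtrsim A_t$ and $\ell_t\ge h_t^2/(2L)$. For every market $j$,*
$$\Delta W_t+\ell_t\le(p_{j,t-1}-\mu)\cdot d_t+Kv_{j,t-1}^{-\gamma_j}.$$

Third, trade continues and prices settle.

**LEMMA 2.4.** *Let $\beta=(\min_i\gamma_i)^2/5$. On $\mathcal G$, for all $t\ge1$:*

*(a) $v_t\gtrsim\bar t$ and $A_t\le\bar t$.*

*(b) The $x_{i,t}$ are bounded, and $\pi_t$ lies in a fixed compact subset of $\operatorname{int}\Pi$. Hence $r_t$ is bounded and $|r_t-d_t|\lesssim h_t$.*

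*(c) $h_t\le\bar t^{-\beta}$ if $t\ge V^{1-\beta}$, or if all opening center prices equal $\mu$. In every case, $\sum_{\tau\le t}h_\tau\lesssim\bar t^{1-\beta}$.*

The last tool describes a single trade. It uses a multiple of $1/\sigma_i$, namely
$$y_i=\int_0^{v_i}\frac{dv}{\alpha_i(v)}=\frac{v_i^{1-c_i}}{(1-c_i)\kappa_i}.$$

**LEMMA 2.5.** *On $\mathcal G$, for $t\ge1$, we have $\|r_{i,t}\|\lesssim a_{i,t}$, $v_{i,t}=(1+O(\sigma_i))v_{i,t-1}$, and*
$$a_{i,t}\Delta x_i=r_{i,t}+O(\sigma_i\|r_{i,t}\|),\qquad \Delta y_i=(1+O(\sigma_i))\|\Delta x_i\|. \tag{4}$$
*For $t\ge2$ and all $i,j$,*
$$\|r_{i,t}\|/a_{i,t}\lesssim|\Delta\pi_t|\lesssim v_{j,t}^{-\gamma_j}. \tag{5}$$

## 3. SELECTION OF THE SQUARE ROOT

### 3.1. The selection theorem

The winner below does not depend on the constants $\kappa_i$, the potentials $U_i$, the opening prices, or the opening shares. These affect only how large $V$ must be.

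**THEOREM 3.1.** *In the model of Section 2.1, suppose $|c_1-\frac12|<|c_i-\frac12|$ for all $i\ne1$. With probability $1-O(1/V)$, we have $z_{1,t}\to1$, and for every $i\neq1$,*
$$\limsup_{t\to\infty}\frac{\log v_{i,t}}{\log t}\le\frac{1-\gamma_1}{1-\gamma_i}<1.$$

PROOF. Work on $\mathcal G$ and put $\gamma=\gamma_1$. Each rival is either *thin*, with $c_i<\gamma$, or *wide*, with $c_i>1-\gamma$.

We prove by induction on $t$ that $v_{i,t}-v_{i,0}\le\delta\bar t$ for all rivals, where $\delta$ is a small constant. Suppose this holds before time $t$. For $\tau<t$,
$$v_{1,\tau}\ge\max\{\lambda_1V,\ v_\tau-KV-n\delta\bar\tau\}.$$
Lemmas 2.4(a) and 2.5 then give, for all $\tau\le t$,
$$v_{1,\tau}\gtrsim\bar\tau,\qquad v_{i,\tau}\lesssim\bar\tau\ \ (i\ne1),\qquad |\Delta\pi_\tau|\lesssim\bar\tau^{-\gamma}\ \ (\tau\ge2). \tag{6}$$
Put $T=\bar t$. Since $V$ is large, it suffices to show that each rival has traded $O(T^{1-\eta})$ by time $t$, for some fixed $\eta>0$. The first trade contributes only $O(V^{c_i})$.

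CLAIM 1. *A thin rival $i$ trades $O(T^{1-(\gamma-c_i)})$ in steps $2,\dots,t$.*

PROOF. By (5) and (6), $\|r_{i,\tau}\|\lesssim\bar\tau^{c_i-\gamma}$. Sum over $\tau$. □

We treat the wide rivals in decreasing order of exponent. For the largest exponent, the hypothesis of the next claim is vacuous.

CLAIM 2. *Let $j$ be wide, and let $0<2\eta\le\min\{\beta,\,1-c_j,\,c_j+\gamma-1\}$. If each market with exponent above $c_j$ has traded $O(T^{1-2\eta})$ by time $t$, then $j$ has traded $O(T^{1-\eta})$.*

PROOF. Let $s\ge1$ be the first time with $v_{j,s}\ge T^{1-\eta}$. We may assume $s\le t$, and Lemma 2.5 gives $v_{j,s}-v_{j,0}\lesssim T^{1-\eta}$.

Let $J=\{i:c_i\le c_j\}$, which contains market 1, and let $b=T^{c_j-1+\eta}=o(1)$. For $s\le\tau\le t$, (6) gives $\bar\tau\gtrsim T^{1-\eta}$. Since $c_j>1/2$, it follows that for $i\in J\setminus\{1\}$,
$$\sigma_1\lesssim\bar\tau^{-\gamma}\lesssim b,\qquad a_j\gtrsim T^{c_j-\eta},\qquad a_i\lesssim T^{c_j},\qquad a_i\sigma_i\lesssim T^{2c_j-1}. \tag{7}$$

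We compare the markets in $J$ with their frictionless merger. Let $\nu_\tau$ maximize
$$F_\tau(p)=\sum_{i\in J}\big(p\cdot q_{i,\tau}-a_{i,\tau}R_i(p)\big)$$
over $\Pi$. By Lemma 2.2,
$$\nabla F_\tau(\pi_\tau)=\sum_J a_i\big(x_i-\nabla R_i(\pi_\tau)\big)=O\Big(\sum_J a_i\sigma_i\Big).$$
On a ball of fixed radius about $\pi_\tau$, the function $F_\tau$ is strongly concave with modulus $\gtrsim\sum_J a_i$. Hence
$$|\pi_\tau-\nu_\tau|\lesssim\frac{\sum_J a_i\sigma_i}{\sum_J a_i}\lesssim b,$$
and in particular $-R_i(\nu_\tau)\gtrsim1$.

Set $\Psi_\tau=\sum_J C_i(q_{i,\tau},v_{i,\tau})-F_\tau(\nu_\tau)$, which is nonnegative by conjugacy. Replacing $\nu_s$ by $p_{1,s}$ and using (7),
$$\Psi_s\le\sum_J a_i\big(U_i(x_i)+R_i(p_1)-p_1\cdot x_i\big)\lesssim\sum_{J\setminus\{1\}}a_i(\sigma_i+\sigma_1)^2\lesssim T^{2c_j-1+\eta}\le T^{c_j-\eta}.$$

Now let $s<\tau\le t$. Convexity of the perspective, Lemma 2.2, and $\Delta a_i=(1+o(1))\sigma_{i,\tau}\|r_{i,\tau}\|$ give
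$$\Delta C_i\le p_{i,\tau}\cdot r_{i,\tau}+G_i(x_{i,\tau})\Delta a_i=\pi_\tau\cdot r_{i,\tau}+o(\Delta a_i).$$
Since $\nu_\tau$ is a maximizer,
$$F_\tau(\nu_\tau)-F_{\tau-1}(\nu_{\tau-1})\ge\sum_J\big(\nu_{\tau-1}\cdot r_{i,\tau}-R_i(\nu_{\tau-1})\Delta a_i\big).$$
Subtract, and write $\sum_J r_{i,\tau}=d_\tau+(r_\tau-d_\tau)-\sum_{i\notin J}r_{i,\tau}$. This yields
$$\begin{aligned}\Delta\Psi_\tau+\frac{\Delta a_j}{K}&\le(\pi_\tau-\nu_{\tau-1})\cdot\sum_J r_{i,\tau}\\&\le(\pi_{\tau-1}-\nu_{\tau-1})\cdot d_\tau+K\bar\tau^{-\gamma}+Kb\Big(h_\tau+\sum_{i\notin J}\|r_{i,\tau}\|\Big).\end{aligned}$$
The first term on the last line is a bounded martingale difference. Summing with (3) and Lemma 2.4(c),
$$a_{j,t}-a_{j,s}\lesssim T^{c_j-\eta}+\sqrt{T\log T}+T^{1-\gamma}+bT^{1-2\eta}\lesssim T^{c_j-\eta}.$$
As $\alpha_j'\gtrsim T^{c_j-1}$ on the relevant range, $v_{j,t}-v_{j,s}\lesssim T^{1-\eta}$. □

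At most $n$ applications of Claim 2, decreasing $\eta$ each time, close the induction. Every rival has sublinear volume, so $z_{1,t}\to1$, and (6) holds at all times.

It remains to obtain the rates. For a thin rival, (4)–(6) give $v_{i,t}^{1-c_i}\lesssim V^{1-c_i}+\bar t^{1-\gamma}$. For the wide rivals, summing Lemma 2.3 with $j=1$ gives
$$A_t\lesssim W_t\lesssim W_0+\sqrt{\bar t\log\bar t}+\bar t^{1-\gamma}. \tag{8}$$
Since $1-\gamma_i$ equals $1-c_i$ for a thin rival and $c_i$ for a wide one, the theorem follows. □

### 3.2. Interpretation and a consequence

A typical order pays $v^{-c}$ in price impact and $v^{c-1}$ in spread, up to constants. A thin rival may have the best quote, but a vanishing fraction of an order exhausts it. A wide rival has ample depth, but buys and sells mostly cancel in market 1 before the price reaches the rival's quote.

At $c=1/2$, the spread and the impact of one order have the same magnitude. Wyart et al. [2008] obtain such a relation for order books from a marginal-profit argument. Here it arises from routing alone, with no strategic behavior by the market makers.

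Traders choose cheap execution today, and in doing so they withhold the fees that would have financed depth tomorrow.

**COROLLARY 3.2.** *In the model of Section 2.1, let $c>1/2$. Each of the following holds with probability $1-O(1/V)$ as $t\to\infty$. A lone market of exponent $c$ has liquidity $\Omega(t^c)$. If it competes with a market of exponent $1/2$, their combined liquidity is $O(\sqrt{t\log t})$.*

PROOF. Apply Lemma 2.4(a) with $n=1$, and (8) with $\gamma=1/2$. □

## 4. MARKETS WITH A COMMON EXPONENT

From now on, all markets have the same exponent $c$ and potential $U$. Write $x^*=\nabla R(\mu)$ and $\xi_t=\nabla R(\pi_t)$. On $\mathcal G$, Lemmas 2.2 and 2.4 give
$$|x_{i,t}-\xi_t|\lesssim\sigma_{i,t}. \tag{9}$$

Among identical markets at the same center price, the one with the most volume is both the deepest and the tightest. Whether it keeps its lead depends on $c$.

### 4.1. Coexistence

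**THEOREM 4.1.** *Suppose the markets have a common potential and a common exponent $c<1/2$. With probability $1-O(1/V)$,*
$$z_{i,t}\to\frac{\kappa_i^{1/(1-c)}}{\sum_j\kappa_j^{1/(1-c)}}\qquad\text{for all }i.$$

PROOF. Work on $\mathcal G$. By (4) and (9), $\Delta y_{i,1}=O(1)$, and for $t\ge2$,
$$\Delta y_{i,t}=\|\Delta\xi_t\|+O(1/y_{i,t-1}).$$
The leading term is the same for every market.

We show by induction that $y_{i,t}\ge\delta\bar t^{1-c}$ for all $i$. If this holds before time $t$, then
$$|y_{i,t}-y_{j,t}|\le KV^{1-c}+K\delta^{-1}\bar t^{\,c}, \tag{10}$$
with $K\geq 1$ independent of $\delta$. Enlarging $K$, we also have $y_{i,0}\ge V^{1-c}/K$ and, by Lemma 2.4(a), $\max_j y_{j,t}\ge\bar t^{1-c}/K$. Since $c<1-c$, for large $V$ we obtain
$$y_{i,t}\ge\max\Big\{\frac{V^{1-c}}K,\ \frac{\bar t^{1-c}}{2K}-KV^{1-c}\Big\}\ge\frac{\bar t^{1-c}}{4K^3}.$$
The induction closes with $\delta=1/(4K^3)$. Now (10) gives $y_{i,t}/y_{j,t}\to1$, which is the assertion. □

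### 4.2. Monopoly

The hypothesis below says that $\sigma_{1,0}<\sigma_{i,0}$. That is, market 1 has the tightest opening spread when spreads are compared at a common center price. For identical markets, any fixed percentage lead in volume suffices.

**THEOREM 4.2.** *Suppose the markets have a common potential and a common exponent $c>1/2$, and that $\kappa_1\lambda_1^{c-1}<\kappa_i\lambda_i^{c-1}$ for all $i\ne1$. For every $\eta>0$, with probability tending to one as $V\to\infty$,*
$$\sup_t v_{i,t}\le(1+\eta)v_{i,0}\qquad\text{for all }i\ne1.$$

Put $\sigma=V^{c-1}$, and let $X_t=\sum_i q_{i,t}/A_t$ be the liquidity-weighted mean of the $x_{i,t}$. The proof shows that rivals can trade little unless $X_t$ moves by a fixed fraction of their spread. The following lemma, proved in Appendix B, counts these moves.

**LEMMA 4.3.** *Let $c>1/2$ and fix $\eta>0$. Let $B$ be the largest number of nonoverlapping time intervals $[s,t]$, with $s\ge1$, such that $|X_t-X_s|>\eta\sigma$. Then $\sigma^2B\to0$ in probability as $V\to\infty$.*

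PROOF OF THEOREM 4.2. We may take $\eta$ small. Hidden constants in this proof do not depend on it. Work on $\mathcal G$, up to and including the first time some rival exceeds $(1+\eta)v_{i,0}$.

In this period, each rival's $a_i$ and $\sigma_i$ are within a factor $1+O(\eta)$ of their opening values, while $\sigma_1$ can only fall. By (9), $|x_i-x_1|\lesssim\sigma$. Thus $w_i-w_1\ge\delta\sigma$, with $\delta$ independent of $\eta$, and Lemma 2.2 gives
$$(p_i-p_1)\cdot r_i\le-(w_i-w_1)\|r_i\|\le-\delta\sigma\|r_i\|\qquad(i\ge2). \tag{11}$$

Divide the times $1,2,\dots$ into blocks. A block starting at $s$ continues as long as
$$|X_\tau-X_s|\le\eta\sigma\qquad\text{and}\qquad 1/a_{1,s}-1/a_{1,\tau}\le\eta V^{-c}.$$
There are at most $B+O(1/\eta)$ blocks.

Fix a block. Let $H=\nabla^2U(X_s)$, $e_i=x_{i,\tau}-X_s=O(\sigma)$, and $Z=\sum_{i\ge2}a_{i,0}e_i$. Consider the convex quadratic
$$\Phi(e_2,\dots,e_n)=\frac12\sum_{i\ge2}a_{i,0}\,e_i^\top He_i+\frac{Z^\top HZ}{2a_{1,s}}.$$
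Throughout the block, $0\le\Phi\lesssim V^c\sigma^2$.

The identity $\sum_i a_{i,\tau}(x_{i,\tau}-X_\tau)=0$ and the definition of a block give $e_1=-Z/a_{1,s}+O(\eta\sigma)$. Uniform continuity of the Hessian on bounded sets then yields
$$\nabla_i\Phi=a_{i,0}H(e_i+Z/a_{1,s})=a_{i,0}\big(p_i-p_1+O(\eta\sigma)\big).$$
By (4), $a_{i,0}\Delta e_i=r_i+O(\eta\|r_i\|)$. For a step within the block, convexity and (11) therefore give
$$\Delta\Phi\le\sum_{i\ge2}\nabla_i\Phi\cdot\Delta e_i\le-(\delta-O(\eta))\,\sigma\sum_{i\ge2}\|r_i\|,$$
where the gradient is taken after the trade.

So the rivals trade $O(V^c\sigma)=O(V\sigma^2)$ within a block, however long it lasts. By (5), the same bound covers a step between blocks. The first trade contributes $O(V^c)$. The rivals' total is thus
$$O\big(V^c+V\sigma^2(B+1/\eta)\big).$$
For this to exceed $\eta\lambda_iV$ we need $\sigma^2B\gtrsim\eta$, whose probability tends to zero by Lemma 4.3. □

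### 4.3. The critical exponent

At $c=1/2$ the constants matter. Take one security and $\|r\|=|r|$. At center price $\mu$, the product of the spread $2w_i$ and the depth $a_i/U''(x^*)$ does not depend on volume. It equals
$$\theta_i=g\kappa_i^2,\qquad\text{where } g=G(x^*)/U''(x^*).$$
Let $\Theta=\sum_i\theta_i$. At a common center price, spreads are equal exactly when the shares are $z_i^*=\theta_i/\Theta$.

Let $\bar d=\mathbb E|d_t|$, and let $\rho$ be the probability that $d_t$ and $d_{t-1}$ have opposite signs. The threshold below, $\bar d/\rho$, is the average size of a run of orders in one direction.

**THEOREM 4.4.** *Let $k=1$ and $c=1/2$. Suppose the markets have a common potential and open at center price $\mu$, and that $|d_t|$ is bounded away from zero. If $\Theta\ne\bar d/\rho$, there is a neighborhood $\mathcal N$ of $z^*$ such that, for any fixed opening shares $z_0\in\mathcal N$, the following holds with probability $1-O(1/V)$.*

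*(i) If $\Theta<\bar d/\rho$, then $z_t\to z^*$.*

*(ii) If $\Theta>\bar d/\rho$ and $z_0\ne z^*$, then $z_t$ leaves $\mathcal N$.*

For example, take $U(x)=\ln(1+e^x)$, $\mu=1/2$, and $d_t=\pm1$. An even split among $n\ge2$ identical markets is locally stable when $n\kappa^2<1/(2\ln2)$, and unstable when the inequality is reversed.

PROOF. Work on $\mathcal G$. Here $y_i=2\sqrt{v_i}/\kappa_i=1/\sigma_i$ and $a_i=\kappa_i^2y_i/2$. Let $Y=2(v_t/\sum_i\kappa_i^2)^{1/2}$, a weighted quadratic mean of the $y_i$, so that $y_i/Y=(z_i/z_i^*)^{1/2}$. Put
$$b_{ij}=(y_i-y_j)/Y,\qquad \omega=\max_{i,j}|b_{ij}|.$$
We follow the process until $\omega$ first exceeds a small constant $\eta$. Hidden constants do not depend on $\eta$. In this period all $v_i\gtrsim\bar t$, so by Lemma 2.4(c) each $o(1)$ below is bounded by a nonrandom function of $\bar t$ that tends to zero.

Lemma 2.2 gives
$$\xi_t=x_{i,t}+(g\zeta_{i,t}+o(1))/y_{i,t}, \tag{12}$$
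where $|\zeta_{i,t}|\le1$, and $\zeta_{i,t}=\operatorname{sign}r_{i,t}$ if $r_{i,t}\ne0$.

We claim that every $r_{i,t}$ is nonzero and has sign $\zeta_t=\operatorname{sign}d_t$. The $x_{i,t-1}$ differ by $O(\eta/Y)$: this is assumed for $t=1$, and follows from (12) and the claim at $t-1$ otherwise. Say $d_t>0$. Since $r_t=d_t+o(1)$, some market $j$ has $r_{j,t}\gtrsim1$, so $\zeta_{j,t}=1$ and $\Delta x_j\gtrsim1/Y$. For every $i$, (12) now gives
$$x_{i,t}\ge x_{j,t}-O(\eta/Y)>x_{i,t-1}.$$
By (4), $r_{i,t}>0$, proving the claim.

Consequently $\Delta v_t=|d_t|+o(1)$ and $v_t\asymp\bar t$. Let $\chi_t$ be the indicator of $\zeta_t\ne\zeta_{t-1}$. For $t\ge2$, (4) and (12) give
$$\Delta y_i=\zeta_t\Delta\xi_t-2g\chi_t/y_i+o(1/Y).$$
Using $2g/Y^2=\Theta/(2v_t)$ and $\Delta Y/Y=(|d_t|+o(1))/(2v_t)$, we obtain
$$\Delta b_{ij}=\frac{(\Theta\chi_t-|d_t|+O(\eta))\,b_{ij}+o(1)}{2v_t}.$$

Sum this over consecutive blocks, where a block starting at $t$ has length $l=\lceil\bar t^{1/2}\rceil$. Within a block, $b_{ij}$ changes by $o(1)$ and total volume by a factor $1+o(1)$. By (3), the block averages of $|d_\tau|$ and $\chi_\tau$ are $\bar d+o(1)$ and $\rho+o(1)$; for $\chi_\tau$, treat odd and even times separately. Hence
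$$\omega_{t+l}=\omega_t+\frac{l}{2v_t}\Big((\Theta\rho-\bar d+O(\eta))\,\omega_t+o(1)\Big).$$
The factors $l/(2v_t)$ are small and have infinite sum. Choose $\eta$ so that the $O(\eta)$ term is at most $|\Theta\rho-\bar d|/2$.

In case (i), if $\omega_0<\eta/2$, then $\omega_t$ stays below $\eta$ and tends to zero. In case (ii), any fixed $\omega_0>0$ dominates the error for large $V$, so $\omega_t$ grows until it exceeds $\eta$. Take $\mathcal N=\{\omega<\eta/2\}$. □

## 5. OTHER CONSIDERATIONS

*Opening conditions.* The theorems concern established markets, whose opening volumes are large and in any fixed ratio. Some such assumption is needed, since a new market whose spread is too wide to attract an order never improves. We have not determined the smallest opening volume at which an entrant survives.

*Remaining cases.* We do not settle a tie between exponents $c$ and $1-c$, or the behavior at $c=1/2$ far from equal spreads. The comparison is also confined to power markets and a stationary population of myopic traders. Market makers that concentrate liquidity near the current price, or traders whose clearing price drifts, may select a different rate.

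## APPENDIX

## A. PROOFS OF THE BASIC ESTIMATES

Throughout, let
$$D_i(x)=U_i(x)+R_i(\mu)-\mu\cdot x.$$
This function is nonnegative and tends to infinity with $|x|$. On bounded sets, $D_i(x)\asymp|\nabla U_i(x)-\mu|^2$. With $E_t=\sum_i a_{i,t}D_i(x_{i,t})$, we have
$$W_t=E_t+\sum_i|R_i(\mu)|\,a_{i,t}. \tag{13}$$

### A.1. Proof of Lemma 2.2

The function $C_i$ is $C^1$. Taking directional derivatives in $r_{i,t}$ at the optimum shows that $(\pi_t-p_{i,t})/w_{i,t}$ is a subgradient of the norm at $r_{i,t}$. This is equivalent to the two assertions. □

### A.2. Proof of Lemma 2.3

The first two assertions follow from (13) and (2). The trader could have bought $d_t$ from market $j$ alone, so
$$u_t(r_t)-\sum_iN_i(r_{i,t})\ge u_t(d_t)-N_j(d_t),$$
with costs evaluated in the states at time $t-1$. Rearranging gives $\Delta W_t+\ell_t\le N_j(d_t)-\mu\cdot d_t$.

To bound $N_j(d_t)$, change first $q_j$ and then $v_j$. Since $\nabla^2U_j$, $G_j$ and $d_t$ are bounded and $\alpha_j$ is concave,
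$$N_j(d_t)\le p_{j,t-1}\cdot d_t+K(1/a_{j,t-1}+\sigma_{j,t-1}).$$
The last term is $O(v_{j,t-1}^{-\gamma_j})$. □

### A.3. Proof of Lemma 2.4

Let $\epsilon=\min_i\gamma_i$, so that $E_0\le W_0\lesssim A_0\lesssim V^{1-\epsilon}$. Sum Lemma 2.3 with $j=1$, using (3) and $v_1\gtrsim V$. This gives
$$W_t+\sum_{\tau\le t}\ell_\tau=o(\bar t),$$
and hence $A_t\le\bar t$.

The variables $\Gamma_t=u_t(d_t)-\mu\cdot d_t$ are i.i.d. and bounded, with positive mean. By concavity,
$$\Gamma_t-\ell_t=u_t(r_t)-\mu\cdot r_t\le(\nabla u_t(0)-\mu)\cdot r_t\le L|d_t||r_t|.$$
By (3), $K\sum_{\tau\le t}\|r_\tau\|\ge t\,\mathbb E\Gamma_1-o(\bar t)$. Adding the opening volume proves (a), which also gives $A_t\gtrsim\bar t^{\,\epsilon}$.

Now apply Lemma 2.3 to a market of largest volume at time $t-1$. By (13), $\Delta E_t\le\Delta W_t$, so
$$\Delta E_t\le m_t+KA_t^{-\epsilon}-h_t^2/(2L)$$
for a bounded martingale difference sequence $m_t$.

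Call a time $t\ge1$ *high* if $E_t>A_t^{1-\epsilon/2}$. All spreads are $o(1)$, and $\sigma_i\lesssim a_i^{-\epsilon}$. So if $h_t$ is below a small fixed constant, Lemma 2.2 gives
$$E_t\lesssim\sum_i a_i(h_t^2+\sigma_i^2)\lesssim A_th_t^2+A_t^{1-\epsilon}.$$
It follows that $h_t^2\gtrsim A_t^{-\epsilon/2}$ at every high time. At such times, $\Delta E_t\le m_t-2\delta A_t^{-\epsilon/2}$.

Let $t$ be high, and let $s\ge0$ be the last earlier time that is not. By (3), monotonicity of $A_t$, and the arithmetic–geometric mean inequality,
$$E_t\le E_s+KA_t^{\epsilon/2}\log\bar t-\delta(t-s)A_t^{-\epsilon/2}.$$
The middle term is at most $A_t^{1-\epsilon/2}$. Considering $s>0$ and $s=0$ separately, we find that for every $t\ge1$,
$$E_t\le2A_t^{1-\epsilon/2}+\big(E_0-\delta t\,\bar t^{-\epsilon/2}\big)_+. \tag{14}$$

In particular $E_t\lesssim A_t$. A market $j$ of largest liquidity therefore has bounded $D_j(x_j)$, and so bounded $x_j$. By Lemma 2.2, $\pi_t$ and all center prices are within $o(1)$ of $p_j$. Since $r_t=d_t(\pi_t)$, this proves (b).

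The last term of (14) vanishes if $E_0=0$ or $t\ge V^{1-\epsilon/4}$. In either case,
$$h_t\lesssim D_j(x_j)^{1/2}+\sigma_j\lesssim A_t^{-\epsilon/4}\lesssim\bar t^{-\epsilon^2/4},$$
which proves (c). □

### A.4. Proof of Lemma 2.5

Since $x_i$ is bounded, $\|r_{i,t}\|=\|\Delta q_i\|\lesssim a_{i,t}\asymp\sigma_{i,t}v_{i,t}$. Thus $v_i$, $a_i$ and $\sigma_i$ change by a factor $1+O(\sigma_i)$, and $\Delta a_i\lesssim\sigma_i\|r_i\|$. Both parts of (4) follow from
$$a_{i,t}\Delta x_i=r_{i,t}-x_{i,t-1}\Delta a_i,\qquad \frac{\|r_{i,t}\|}{a_{i,t}}\le\Delta y_i\le\frac{\|r_{i,t}\|}{a_{i,t-1}}.$$

Strong convexity of $U_i$ on bounded sets and (4) give $\Delta p_i\cdot r_i\gtrsim\|r_i\|^2/a_i$. Moreover,
$$|\Delta w_i|\lesssim\sigma_i\big(\|r_i\|/v_i+|\Delta x_i|\big)=o(\|r_i\|/a_i).$$
For $t\ge2$, apply the equality of Lemma 2.2 at time $t$ and its inequality at time $t-1$:
$$\Delta\pi_t\cdot r_i\ge\Delta p_i\cdot r_i+\Delta w_i\,\|r_i\|\gtrsim\|r_i\|^2/a_i.$$
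This proves the first inequality in (5). Summing over $i$, and using that $r_t$ is bounded, also gives $\|r_j\|^2/a_j\lesssim|\Delta\pi_t|$ for each $j$. By Lemma 2.2 and (4),
$$|\Delta\pi_t|\lesssim\sigma_j+\|r_j\|/a_j\lesssim\sigma_j+\sqrt{|\Delta\pi_t|/a_j}.$$
Hence $|\Delta\pi_t|\lesssim\sigma_j+1/a_j\lesssim v_j^{-\gamma_j}$. □

## B. PROOF OF LEMMA 4.3

All pathwise estimates are on $\mathcal G$, and constants may depend on $\eta$. We have $A_t\gtrsim v_t^c\gtrsim\bar t^{\,c}$ and $\sum_i a_i\sigma_i\lesssim v_t^{2c-1}$. With $P_t=\nabla U(X_t)$, (9) gives
$$|P_t-\pi_t|\lesssim\bar t^{\,c-1}. \tag{15}$$
The identity $A_t\Delta X_t=r_t-X_{t-1}\Delta A_t$ gives
$$\Delta X_t=\frac{d_t}{A_{t-1}}+O\Big(\frac{h_t+\Delta A_t}{A_t}\Big). \tag{16}$$
For $t\ge2$, (5) implies $\Delta A_t\lesssim\sigma^2A_t$. Since $V^{-c}=o(\sigma)$, each such step of $X$ is $o(\sigma)$.

In the martingales below, replace $A_{t-1}$ by $\max\{A_{t-1},\bar t^{\,c}/K\}$. This changes nothing on $\mathcal G$, and makes their total variance $O(V^{1-2c})$.

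Call a time *quiet* if $|X_t-x^*|\le\eta\sigma/8$. Let $t_0=\lceil V^{1-\beta}\rceil$ and $t_1=\lceil V^{2/\beta}\rceil$. By Lemma 2.4(c) and (15), all times after $t_1$ are quiet. By Lemma 2.4(a), $\sum_{t\le t_1}\Delta A_t/A_t\lesssim\log V$.

We first bound the drift by the usual almost-supermartingale argument [Robbins and Siegmund 1971]. Adding (2) to itself with $r$ and $d$ exchanged gives $(\pi_t-\mu)\cdot(r_t-d_t)\le-h_t^2/L$. With (15), this yields
$$(P_t-\mu)\cdot(r_t-d_t)\le-h_t^2/(2L)+K\bar t^{\,2c-2}.$$
Let $D$ be the common function $D_i$ of Appendix A. By convexity, $\Delta D(X_t)\le(P_t-\mu)\cdot\Delta X_t$. For $t>t_0$, we also have $|P_t-\mu|\lesssim V^{-\beta}$ and $|\Delta P_t|\lesssim(1+\Delta A_t)/A_t$. Substituting the identity for $\Delta X_t$, we obtain
$$\frac{h_t^2}{2LA_t}\le-\Delta D(X_t)+\frac{(P_{t-1}-\mu)\cdot d_t}{A_{t-1}}+K\Big(\bar t^{-2c}+\bar t^{\,c-2}+V^{-\beta}\frac{\Delta A_t}{A_t}\Big).$$
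Since $D\ge0$ and $D(X_{t_0})=o(1)$, summation shows that $\sum_{t_0<t\le t_1}h_t^2/A_t\to0$ in probability.

Let $S$ be the sum of the magnitudes of the error terms in (16) over all nonquiet times. At such a time $\sigma\lesssim h_t+\bar t^{\,c-1}$, so $\sigma h_t\lesssim h_t^2+\bar t^{\,2c-2}$. Therefore
$$\sigma S\lesssim\sigma t_0V^{-c}+\sigma\log V+\sum_{t_0<t\le t_1}\Big(\frac{h_t^2}{A_t}+\bar t^{\,c-2}\Big),$$
which tends to zero in probability.

Now take an interval counted by $B$. It contains a subinterval of nonquiet times over which $X$ is displaced by at least $\eta\sigma/4$. If the interval has no quiet time, take all of it. Otherwise, start from an endpoint farther than $\eta\sigma/2$ from $x^*$, and stop one step short of the nearest quiet time in the interval.

On this subinterval, either the errors in (16) or the martingale $M_t=\sum_{\tau\le t}d_\tau/A_{\tau-1}$ contribute at least $\eta\sigma/8$. The first alternative occurs for at most $8S/(\eta\sigma)$ intervals.

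For the second, mark the successive times at which $M$ has moved at least $\eta\sigma/16$ from its value at the previous mark, starting from time $0$. Each such subinterval contains a mark after its left endpoint. By orthogonality of martingale increments, the expected number of marks after time $0$ is $O(V^{1-2c}/\sigma^2)$.

Both counts, multiplied by $\sigma^2$, tend to zero in probability. □
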